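# A SIMPLER PROOF OF ASYMPTOTIC NORMALITY IN SINGLE-INDEX VARIANCE ESTIMATION, WITH A BOUNDARY TERM

Claude

*Autonomous unpublished manuscript*

*Abstract:* Zhu, Dong, and Li (2013) state that their kernel estimator of a variance index is asymptotically normal, with the same limit as when the mean is known. We give a simpler proof. Integration by parts reduces the kernel errors to one bound over half-spaces, and one expansion with three remainders serves both the mean and the variance. We work under their smoothness, fourth-moment and bandwidth conditions, read for compactly supported indices, and under finite-variance and rank conditions that they leave implicit. Root-$n$ consistent solutions exist and have the stated limit when explicit boundary biases are negligible, and an example shows that this proviso is needed. With bounded predictors, a kernel positive at zero, and separation and continuity conditions, the result covers every solution in a compact parameter set.

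*Key words and phrases:* Boundary bias, bounded variation, conditional variance, estimating equation, single-index model.

## 1. Introduction

Prediction intervals and measures of risk depend on how the spread of a response changes with its predictors. With many predictors this dependence is hard to estimate, and an index structure is a common remedy. Let $Y\in\mathbb R$ and $\mathbf x\in\mathbb R^p$, $p\ge2$, and suppose that
$$E(Y\mid\mathbf x)=\ell(\alpha_0^T\mathbf x),\qquad \operatorname{var}(Y\mid\mathbf x)=\sigma^2(\beta_0^T\mathbf x),\tag{1.1}$$
where $\ell$ and $\sigma^2$ are unknown functions and $\alpha_0,\beta_0$ are unit vectors.

Zhu, Dong, and Li (2013), henceforth ZDL, estimate $\beta_0$ from squared residuals. Their Theorem 1 asserts asymptotic normality, unaffected by estimation of the mean. The proof uses decompositions into six, twelve and four terms. It draws on U-statistic theory, uniform convergence results for kernel regression, and a lemma of Li, Zhu, and Zhu (2011) on smoothers with a perturbed index. Luo, Li, and Yin (2014), Lian, Liang, and Carroll (2015), and Ma and Zhu (2019) study other estimators in broader variance models. For single-index M-estimation, see Delecroix, Hristache, and Patilea (2006) and Hristache, Li, and Patilea (2016). The latter cover essentially the same bandwidths, using trimming, a shrinking parameter set, and predictors with an exponential moment. We know of no second proof for the untrimmed estimator of ZDL.

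In this paper we give a proof that uses no U-statistics and quotes no result about kernel estimators. Beyond elementary probability, it needs a textbook maximal inequality, the covering bound for half-spaces, and Brouwer's theorem. The devices have known sources. Nadaraya (1965) and Schuster (1969) bound kernel errors by integrating by parts. Control of a nuisance estimate through a smoothness norm follows Andrews (1994), and the product of two smoothing errors appears in Robinson (1988). Balabdaoui, Groeneboom, and Hendrickx (2019) analyze a related score through monotone functions of an index.

The statement of ZDL needs two corrections. The boundary bias of the smoothers can shift the limit; we keep their whole bandwidth range and determine exactly when it does. Also, their conditions do not exclude inconsistent solutions. Our assertion about *every* solution therefore uses a further condition, which includes bounded predictors. The other assertions need only fourth moments of $\mathbf x$.

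Section 2 describes the estimator and states the theorem. Section 3 gives an example for each correction, and Section 4 contains a short discussion. Conditions and proofs are in the Appendix.

## 2. The Procedure and Its Theoretical Properties

### 2.1. The estimating equations

Let $(\mathbf x_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf x,Y)$, and let $P_n$ denote the sample average. For a unit vector $\theta$, put $t=\theta^T\mathbf x$. With $K_h=K(\cdot/h)/h$, the kernel regression of a variable $W$ on $t$ is
$$S_hW(u)=\frac{P_n\{WK_h(t-u)\}}{P_nK_h(t-u)}.$$
For a response $Z$ smoothed with bandwidth $k$, define
$$\Psi(\theta;Z)=P_n\big[\{\mathbf x-S_h\mathbf x(t)\}\{Z-S_kZ(t)\}\big].\tag{2.1}$$
The procedure of ZDL is as follows.

1. Obtain $\hat\alpha$ from $\Psi(\alpha;Y)=0$, with $k=h_1$.
2. Let $\hat\ell=S_{h_1}Y$ at $\theta=\hat\alpha$, and set $\hat\varepsilon=Y-\hat\ell(\hat\alpha^T\mathbf x)$.
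3. Obtain $\hat\beta$ from $\Psi(\beta;\hat\varepsilon^2)=0$, with $k=h_2$.

The oracle equation has $\varepsilon=Y-\ell(\alpha_0^T\mathbf x)$ in place of $\hat\varepsilon$.

Each system has $p$ equations for $p-1$ free parameters. We therefore put $\Pi_\theta=\mathbf I_p-\theta\theta^T$ and call a sequence of unit vectors $\hat\theta$ a *solution* if
$$\Pi_{\hat\theta}\Psi(\hat\theta;Z)=o_p(n^{-1/2}).\tag{2.2}$$
This includes unit vectors that solve all $p$ equations exactly.

### 2.2. Asymptotic properties

Write $U_1=\alpha_0^T\mathbf x$, $U_2=\beta_0^T\mathbf x$, $m_j(u)=E(\mathbf x\mid U_j=u)$ and $A_j=\mathbf x-m_j(U_j)$. Let
$$Q_1=E\{\ell'(U_1)A_1\mathbf x^T\},\quad Q_2=E\{(\sigma^2)'(U_2)A_2\mathbf x^T\},\quad V=E\{\operatorname{var}(\varepsilon^2\mid\mathbf x)A_2A_2^T\}.$$
The bias of smoothing a function $\phi$ of an index $U$ with bandwidth $h$ is
$$b_\phi(u)=\frac{E[\{\phi(U)-\phi(u)\}K_h(U-u)]}{EK_h(U-u)}.\tag{2.3}$$
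We use the index and bandwidth at which $\phi$ is estimated: $(U_1,h_1)$ for $\ell$, $(U_2,h_2)$ for $\sigma^2$, and $(U_j,h)$ for $m_j$. Define the nonrandom vectors
$$B_1=\Pi_{\alpha_0}E\{b_{m_1}(U_1)b_\ell(U_1)\},\quad B_2=\Pi_{\beta_0}E\{b_{m_2}(U_2)b_{\sigma^2}(U_2)\},\quad B_3=E\{A_2b_\ell^2(U_1)\}.$$

**Theorem 1.** *Assume* (C1)–(C6) *of Appendix A.*

(i) *Any root-$n$ consistent solutions $\hat\alpha,\hat\beta$ satisfy*
$$Q_2(\hat\beta-\beta_0)=P_n[A_2\{\varepsilon^2-\sigma^2(U_2)\}]+B_2+B_3+o_p(n^{-1/2}).\tag{2.4}$$
*Hence $n^{1/2}Q_2(\hat\beta-\beta_0)\to N(0,V)$ in distribution if and only if $B_2+B_3=o(n^{-1/2})$. A root-$n$ consistent solution of the oracle equation satisfies* (2.4) *without $B_3$.*

(ii) *Root-$n$ consistent solutions $\hat\alpha,\hat\beta$ exist if and only if $B_1$ and $B_2+B_3$ are $O(n^{-1/2})$. They can then be chosen so that the left side of* (2.2) *is zero with probability tending to one.*

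(iii) *If the orders in* (ii) *hold and* (C7) *holds, then all solutions $\hat\alpha,\hat\beta$ in the parameter sets of* (C7) *are root-$n$ consistent.*

**Remark 1.** The proof of ZDL treats each bias as being of the order of the squared bandwidth at every point. In that case (C4) makes all $B_j=o(n^{-1/2})$, and (2.4) is their conclusion, including the oracle property. By (2.3), the $B_j$ are indeed negligible throughout (C4) when $\ell'$, $(\sigma^2)'$, $\Pi_{\alpha_0}m_1'$ and $\Pi_{\beta_0}m_2'$ vanish at the endpoints of the index supports. In general, (B.4) below and the boundedness of $E(A_2\mid U_1)$ give
$$B_j=O\{hh_j\min(h,h_j)\}\quad(j=1,2),\qquad B_3=O(h_1^3).$$
So bandwidths that are $o(n^{-1/6})$, such as the usual $n^{-1/5}$, always suffice.

**Remark 2.** Since $\beta_0^TA_2=0$, the matrix $V$ is singular. The factor $V^{-1/2}$ in the statement of ZDL must be read as a generalized inverse. If $V$ has rank $p-1$, the limit $N(0,V)$ says that $n^{1/2}V^{-1/2}Q_2(\hat\beta-\beta_0)$ is asymptotically standard normal on $\beta_0^\perp$.

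The idea of the proof is brief. A centered average of $W\phi(\theta^T\mathbf x)$ is at most $O_p(n^{-1/2})$ times the variation norm of $\phi$, even when $\theta$ and $\phi$ depend on the data. Taking $\phi$ to be the kernel or its derivative bounds the noise in a smoother by $n^{-1/2}h^{-1}=o(n^{-1/4})$, and its variation by $n^{-1/2}h^{-2}=o(1)$. Taking $\phi$ to be the smoothing error itself then removes the linear remainders.

## 3. Two Examples

In both examples $p=2$, $\alpha_0=\beta_0=e_1$, $\ell(u)=u$, $K(0)>0$, and $Y$ is normal given $\mathbf x$. The variable $W$ is uniform on $[-1,1]$ and independent of $U$.

### 3.1. A shifted limit

Let $U$ be uniform on $[0,1]$, $\mathbf x=(U,U+W)^T$ and $\sigma^2(u)=1+u$. Take $h=h_2=n^{-1/6}$ and $h_1=n^{-1/5}$. Then $m_j(u)=(u,u)^T$ and $Q_1=Q_2=e_2e_2^T/3$, and (C1)–(C6) hold. We have $B_1=o(n^{-1/2})$ and $B_3=0$, while (2.3) gives
$$B_2=\kappa n^{-1/2}e_2,\qquad \kappa=2\int_0^1\left\{\frac{\int_{-v}^1zK(z)\,dz}{\int_{-v}^1K(z)\,dz}\right\}^2dv>0.$$
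By Theorem 1, root-$n$ consistent solutions exist, and $n^{1/2}Q_2(\hat\beta-\beta_0)\to N(\kappa e_2,V)$ for all of them.

### 3.2. An inconsistent solution

Let $U$ be uniform on $[-1,1]$, $\mathbf x=(U,W1\{U>0\})^T$ and $\sigma^2(u)=1+(u-1/4)^2$. Take all bandwidths equal to $n^{-1/5}$, and let $\hat\alpha$ be root-$n$ consistent. Conditions (C1)–(C6) hold, with $Q_1=2Q_2=e_2e_2^T/6$. The population equation is $I(\theta)=E[\{\mathbf x-E(\mathbf x\mid t)\}\sigma^2(U)]=0$.

Put $\theta=(\sin\gamma,\cos\gamma)^T$ and $\tau=(\cos\gamma,-\sin\gamma)^T$. At $\gamma=0$ we have $E(U\mid t)=\operatorname{sign}(U)/2$, so $\tau^TI(\theta)=-1/24$. For small $\gamma\ne0$, the part $\{U<0\}$ gives $t$ a density $1/(2|\sin\gamma|)$ on an interval of length $|\sin\gamma|$, while the other part has bounded density. Thus, as $\gamma\to0$, $E(U\mid t)$ tends in probability to $U$ on $\{U<0\}$ and to $1/2$ on $\{U>0\}$. Hence $\tau^TI(\theta)\to1/48$.

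As $\theta\to e_1$, we have $E(\mathbf x\mid t)\to(U,0)^T$ in probability, so $I(\theta)=-Q_2(\theta-e_1)+o(|\theta-e_1|)$. On the union of two short arcs around $e_1$ and $e_2$, the point $e_1$ is therefore the only zero of $I$, and it is well separated, as ZDL require.

Now apply (C.1) at $\gamma=0$ and at one small fixed $\gamma$. With probability tending to one, the continuous function $\tau^T\Psi(\theta;\hat\varepsilon^2)$ changes sign between them. This yields a solution near $e_2$.

## 4. Discussion

Parts (i) and (ii) need smoothness only along the two true directions, with fewer derivatives than ZDL assume. In particular, we never differentiate $E(\mathbf x\mid\theta^T\mathbf x)$ in $\theta$. Section 3.2 shows that the continuity clause of (C7) cannot be omitted from part (iii). We do not claim that bounded predictors are necessary there, and we have not proved (iii) under fourth moments alone.

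## Appendix: Technical Conditions and Proofs

### Appendix A: Conditions

(C1) Each $U_j$ has a density supported on a compact interval, where it is Lipschitz and bounded away from zero.

(C2) On these intervals, $\ell,\sigma^2,m_1,m_2$ have Lipschitz first derivatives.

(C3) $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$, and $K'$ has bounded variation.

(C4) Each $k\in\{h,h_1,h_2\}$ satisfies $nk^4\to\infty$ and $nk^8\to0$.

(C5) $EY^4<\infty$ and $E|\mathbf x|^4<\infty$.

(C6) $V$ is finite, and $Q_1,Q_2$ have rank $p-1$.

(C7) The vector $\mathbf x$ is bounded and $K(0)>0$. For $(\theta_0,g)=(\alpha_0,\ell)$ and $(\beta_0,\sigma^2)$, the parameter set $\Theta$ is a compact neighborhood of $\theta_0$ in the unit sphere. The map $\theta\mapsto E(\mathbf x\mid\theta^T\mathbf x)$ is continuous from $\Theta$ into $L^1$, and
$$I(\theta)=E[\{\mathbf x-E(\mathbf x\mid\theta^T\mathbf x)\}g(\theta_0^T\mathbf x)]$$
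is bounded away from zero on $\Theta$ outside each neighborhood of $\theta_0$.

No density is bounded away from zero on the whole line, so we read the first condition of ZDL on an interval of support. We also take their kernel to be a density. With these readings, their conditions imply (C1)–(C5). They use (C6) implicitly, to define the limit and to deduce the root-$n$ rates.

The separation clause of (C7) is assumed inside their proof. That proof also invokes convergence of the smoothers uniformly over $\Theta$, for which the customary hypotheses are (C1) and (C2) uniformly over all directions in $\Theta$. Those hypotheses force $\mathbf x$ to be bounded and, by the Arzelà–Ascoli theorem, imply our continuity clause.

### Appendix B: Proof of Theorem 1

We treat both equations at once. Let $(\theta_0,U,m,A,Q,g,k)$ stand for $(\alpha_0,U_1,m_1,A_1,Q_1,\ell,h_1)$ or $(\beta_0,U_2,m_2,A_2,Q_2,\sigma^2,h_2)$. Since $Q=E\{g'(U)AA^T\}$, it is symmetric, and $\theta_0$ spans its null space. Extend $g$ and $m$ to bounded functions on $\mathbb R$ with bounded Lipschitz derivatives. Put
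$$S=S_h,\qquad T=S_k,\qquad \omega=1+|\mathbf x|,\qquad \delta=\theta-\theta_0,\qquad r=n^{-1/2}+|\delta|.$$

A *response* is a function $Z$ of $(\mathbf x,Y)$, possibly depending on $n$, such that
$$E(Z\mid\mathbf x)=g(U),\qquad E(|Z|\mid\mathbf x)\le C,\qquad E\omega^2\xi^2\le C,\quad\text{where }\xi=Z-g(U).$$
Both $Y$ and $\varepsilon^2$ are responses. For the latter, use $\omega\le C+|A|$ and the finiteness of $V$.

Let $P$ denote expectation with random directions and functions held fixed. Write $\|W\|=(P_n|W|^2)^{1/2}$, and let $\|\phi\|_{BV}$ be $\sup|\phi|$ plus the total variation of $\phi$. The sign $\lesssim$ hides an $O_p(1)$ factor that does not depend on the evaluation point. Bounds on derivatives hold almost everywhere, and probabilities are outer where necessary.

We use the following inequality (van der Vaart and Wellner (1996, Theorem 2.14.1)). Suppose a suitably measurable class $\mathcal F$ has envelope $\Phi$. Suppose also that, for every finitely supported probability $\mu$ and $0<z<1$, it is covered by $(a/z)^\nu$ balls of radius $z\|\Phi\|_{L^2(\mu)}$ in $L^2(\mu)$, where $a\ge3$ and $\nu\ge1$. Then
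$$E\sup_{q\in\mathcal F}|(P_n-P)q|\le C(\nu\log a\cdot E\Phi^2/n)^{1/2}.\tag{B.1}$$

**Lemma 1.** *Let $W$ be a function of $(\mathbf x,Y)$ with $E|W|^2=O(1)$. Simultaneously for all $\theta$ and all $\phi$ of bounded variation,*
$$|(P_n-P)W\phi(\theta^T\mathbf x)|\lesssim n^{-1/2}\|\phi\|_{BV}.$$

*Proof.* Half-spaces form a VC class, so their indicators satisfy the covering condition with $a,\nu$ depending only on $p$ (ibid., Theorem 2.6.4). Reweighting $\mu$ by $|W|^2$ gives the same for the functions $W1(\theta^T\mathbf x\le v)$, with envelope $|W|$. Thus (B.1) proves the claim for indicators of half-lines. Integration by parts gives the general case. $\square$

Call a random sequence $\theta$ *local* if either

(L1) $|\delta|=O_p(n^{-1/2})$, or

(L2) $\mathbf x$ is bounded and $|\delta|=o_p(n^{-1/4})$.

Fix such a sequence. Then $|\delta|^2=o_p(n^{-1/2})$. Also $s=\max_i|t_i-U_i|=o_p(n^{-1/4})$, because (C5) gives $\max_i|\mathbf x_i|=o_p(n^{1/4})$. For any $\lambda>0$, Lemma 1 and (C1) give
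$$\rho:=\sup_v|P_n(t\le v)-P(U\le v)|\lesssim n^{-1/2}+\lambda+P(|\delta||\mathbf x|>\lambda).$$
Under (L1), take $\lambda=n^{-2/5}$ to get $\rho\lesssim n^{-2/5}$. Under (L2), take $\lambda=Cr$. In both cases, integration by parts yields
$$|P_n\phi(t)-P\phi(U)|\le\rho\|\phi\|_{BV},\qquad \rho=o_p(n^{-1/4}).\tag{B.2}$$

Let $J$ be the support of $U$ enlarged by $s$ at each end. Smoothers and their errors are considered on $J$ and continued as constants outside it. For a function $\chi$, write $\chi^\sharp=\{\chi(t)-\chi(U)\}/(t-U)$, with $0/0=0$.

Put $\hat f(u)=P_nK_h(t-u)$ and $F(u)=PK_h(U-u)$. Since $s=o_p(h)$ and $K$ is a symmetric density, $F$ is bounded away from zero on $J$ with probability tending to one. By (B.2), on $J$,
$$|\hat f-F|+h|\hat f'-F'|\lesssim\rho/h,\qquad 1/\hat f+h|\hat f'|\lesssim1,\qquad P_n(|t-u|\le2h)\lesssim h.\tag{B.3}$$

Let $G$ be the numerator of (2.3), so that $b=b_\phi=G/F$. Everywhere, $G=O(h)$, $G'=O(1)$ and $F'=O(1/h)$. At interior points at least $h$ from the endpoints, substitute $U=u+hz$. Symmetry of $K$ and the Lipschitz conditions then give $G=O(h^2)$, $G'=O(h)$ and $F'=O(1)$. Thus
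$$|b|+h|b'|\lesssim h\ \text{ on }J,\qquad |b|+h|b'|\lesssim h^2\ \text{ at those interior points}.\tag{B.4}$$
The remaining points hold a fraction $O_p(h)$ of the sample, so
$$P_n|b(U)|\lesssim h^2,\quad \|b(U)\|\lesssim h^{3/2},\quad \|b^2(U)\|\lesssim h^{5/2},\quad \|b\|_{BV}+\|b^\sharp\|=o_p(1).\tag{B.5}$$
These bounds and the next lemma apply equally to $(T,k)$.

**Lemma 2.** *Let $\theta$ be local, and put $N_W(u)=P_nWK_h(t-u)$, so that $SW=N_W/\hat f$.*

(a) *For arbitrary sample values $W_i$, and $\chi=SW$ or $N_W$,*
$$\|\chi\|_{BV}+P_n|\chi^\sharp|\lesssim P_n|W|/h,\qquad \|\chi(t)\|+h\|\chi^\sharp\|\lesssim\|W\|.$$

(b) *If $E(W\mid\mathbf x)=\phi(U)$ with $\phi=g$ or $m$, and $E|W|^2=O(1)$, then $SW=\phi+b_\phi+\zeta$, where $b_\phi$ is taken at the bandwidth of the smoother, $\sup|\zeta|=o_p(n^{-1/4})$ and $\sup|\zeta'|=o_p(1)$.*

(c) $\|SA(t)\|\lesssim r/h$ *and* $\|SA\|_{BV}\lesssim r/h^2$.

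*Proof.* (a) By (B.3),
$$|\chi(u)|+h|\chi'(u)|\lesssim h^{-1}P_n|W|1(|t-u|\le h).$$
Integrating in $u$ bounds the variation. Further, $|\chi(t_i)|+h|\chi_i^\sharp|\lesssim\sum_jM_{ij}|W_j|$, where $M_{ij}=(nh)^{-1}1(|t_i-t_j|\le2h)$. The matrix $M$ is symmetric with row sums $\lesssim1$, so its operator norms on $\ell^1$ and $\ell^2$ are $\lesssim1$.

(b) For $N=N_{W-\phi(U)}$, Lemma 1 gives $|N|+h|N'|\lesssim n^{-1/2}/h$. Division by $\hat f$ preserves this bound. The rest of $SW-\phi$ is $\hat G/\hat f$, where
$$\hat G(u)=P_n\{\phi(U)-\phi(u)\}K_h(t-u).$$
Replacing $\phi(U)$ by $\phi(t)$ changes $\hat G$ and $h\hat G'$ by $O_p(s)$. The function $v\mapsto\{\phi(v)-\phi(u)\}K_h(v-u)$ has variation norm $O(1)$, and its derivative in $u$ has variation norm $O(1/h)$. Hence (B.2) gives $|\hat G-G|+h|\hat G'-G'|\lesssim s+\rho$. The quotient rule, with (B.3) and $|G|+h|G'|\lesssim h$, now yields
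$$|\zeta|+h|\zeta'|\lesssim n^{-1/2}/h+s+\rho=o_p(n^{-1/4}).$$

(c) Write $N_A(u)=P_nAK_h(U-u)+D(u)$. Since $E(A\mid U)=0$, the first term obeys the bound for $N$ in (b). As $K$ is Lipschitz and $K'$ has bounded variation,
$$|D(u)|\lesssim|\delta|h^{-2}P_n\omega^21(|t-u|\le2h),\qquad \int|D'|\lesssim|\delta|h^{-2}P_n\omega^2.$$
The first bound gives $\int|D|\lesssim|\delta|/h$ and, through $M$, $\|D(t)\|\lesssim|\delta|\,\|\omega^2\|/h$. Divide by $\hat f$ and use (B.3). $\square$

We record two consequences of Lemma 1, valid for any random function $\chi$. If $E(W\mid\mathbf x)=0$, $E\omega^2|W|^2=O(1)$ and $\phi=g$ or $m$, then
$$|P_nW\{\phi(U)-\phi(t)-\chi(t)\}|\lesssim n^{-1/2}\|\chi\|_{BV}+o_p(n^{-1/2}).\tag{B.6}$$
Indeed, $\phi(t)-\phi(U)=\phi'(U)\mathbf x^T\delta+O(\omega^2|\delta|^2)$, and the coefficient of $\delta$ in the average is $O_p(n^{-1/2})$. Next, $\chi(t)=\chi(U)+\chi^\sharp\mathbf x^T\delta$ and $E(A\mid U)=0$ give
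$$|P_nA\chi(t)|\lesssim n^{-1/2}\|\chi\|_{BV}+|\delta|P_n\omega^2|\chi^\sharp|\lesssim r(\|\chi\|_{BV}+\|\chi^\sharp\|).\tag{B.7}$$

**Proof of Theorem 1.**

*Step 1: One expansion.* We show that, for every response $Z$ and local $\theta$,
$$\Psi(\theta;Z)=P_nA\xi-Q\delta+Pb_m(U)b_g(U)+o_p(r).\tag{B.8}$$
With $e=m(U)-S\mathbf x(t)$ and $d=g(U)-TZ(t)$, we have
$$\Psi(\theta;Z)=P_nA\xi+P_ne\xi+P_nAd+P_ned.$$

Since $\mathbf x=m(U)+A$, Lemma 2 gives $\|S\mathbf x-m\|_{BV}=o_p(1)+O_p(r/h^2)=o_p(n^{1/2}r)$. Thus $P_ne\xi=o_p(r)$ by (B.6).

For $\chi=TZ-g$, Lemma 2(b) and (B.5) give $\|\chi\|_{BV}+\|\chi^\sharp\|=o_p(1)$. By (B.7), Taylor's formula and the law of large numbers,
$$P_nAd=P_nA\{g(U)-g(t)\}+o_p(r)=-Q\delta+o_p(r).$$

Lemma 2(b), (B.4) and the bound on $s$ give, uniformly over the sample,
$$e=-b_m(U)-SA(t)+o_p(n^{-1/4}),\qquad d=-b_g(U)+o_p(n^{-1/4}).\tag{B.9}$$
Here $P_n|b_m(U)|+P_n|b_g(U)|=o_p(n^{-1/4})$ and $\|SA(t)\|=o_p(n^{1/4}r)$. Chebyshev's inequality gives $(P_n-P)b_m(U)b_g(U)=o_p(n^{-1/2})$. Therefore
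$$P_ned=Pb_m(U)b_g(U)+P_nb_g(U)SA(t)+o_p(r).$$
If $\|b_g(U)\|\lesssim n^{-1/4}$, the middle term is $o_p(r)$ by Cauchy–Schwarz, and (B.8) follows.

To allow a larger boundary bias, exchange the two sums in the middle term. It equals $P_nA\psi(t)$, where $\psi=N_W$ and $W=b_g(U)/\hat f(t)$. By Lemma 2(a), $\|\psi\|_{BV}+P_n|\psi^\sharp|\lesssim k^2/h\to0$. Under (L2), the first bound in (B.7) finishes the argument.

Under (L1), (B.3) gives $|\hat f'|\lesssim1+n^{-2/5}h^{-2}\lesssim h^{-1/2}$ at distance at least $h$ from the endpoints. For $v$ at distance at least $3h$,
$$|\psi'(v)|=\left|\frac{b_g(v)\hat f'(v)}{\hat f(v)}-P_n\Big\{W-\frac{b_g(v)}{\hat f(v)}\Big\}K_h'(t-v)\right|\lesssim kh^{-1/2}+\sup_{|u-v|\le2h}|b_g'(u)|.$$
Elsewhere $|\psi'|\lesssim k/h$, and this affects a fraction $O_p(h)$ of the sample. By (B.4), $\|\psi^\sharp\|^2\lesssim k^2/h+h+k\to0$. Now (B.7) completes the proof of (B.8).

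*Step 2: Residuals in place of errors.* Let $\hat\alpha$ be local, and let the generic notation refer to the variance equation. The error $\Delta=\hat\varepsilon-\varepsilon$ is the variable $d$ of the mean equation. So $\Delta=-b_\ell(U_1)+o_p(n^{-1/4})$ uniformly, by (B.9). Write
$$\hat\varepsilon^2=Z+\eta,\qquad Z=\varepsilon^2-2\varepsilon b_\ell(U_1).$$
Then $Z$ is a response, and
$$|\eta|\le2b_\ell^2(U_1)+o_p(n^{-1/4})(1+\varepsilon^2),\qquad \|\eta\|=o_p(n^{-1/4}).\tag{B.10}$$
The function $\Psi$ is linear in its second argument, and
$$\Psi(\theta;\eta)=P_nA\eta-P_nA\,T\eta(t)+P_ne\{\eta-T\eta(t)\}.$$
By (B.7) and Lemma 2(a), the second term is $\lesssim r\|\eta\|/k=o_p(r)$. In the third, Cauchy–Schwarz lets us replace $e$ by $-b_m(U)$ at a cost $o_p(r)$. The smoother $T$ has nonnegative weights, and $T(\varepsilon^2)\lesssim1$ by Lemma 2(b). Hence, by (B.10), (B.5) and the boundedness of $\sigma^2$, what remains is
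$$\lesssim\|b_m(U)\|\,\|b_\ell^2(U_1)\|+o_p(n^{-1/4})P_n|b_m(U)|(1+\varepsilon^2)\lesssim h^{3/2}h_1^{5/2}+n^{-1/4}h^2=o(n^{-1/2}).$$
Adding (B.8), we obtain
$$\Psi(\theta;\hat\varepsilon^2)=P_nA\{\varepsilon^2-\sigma^2(U)+2\varepsilon\Delta+\Delta^2\}-Q\delta+Pb_m(U)b_g(U)+o_p(r).\tag{B.11}$$

Put $\chi=\hat\ell-\ell$, so that $\|\chi\|_{BV}=o_p(1)$. Applying (B.6) to the mean index, with $W=A\varepsilon$, gives $P_nA\varepsilon\Delta=o_p(n^{-1/2})$.

Since $|\hat\ell'|\lesssim1$, we have $|\Delta+\chi(U_1)|\lesssim|\hat\alpha-\alpha_0|\omega$. Under either (L1) or (L2), it follows that
$$|P_nA\{\Delta^2-\chi^2(U_1)\}|\lesssim|\hat\alpha-\alpha_0|\,P_n\omega^2\{|b_\ell(U_1)|+n^{-1/4}\}=o_p(n^{-1/2}).$$
Lemma 1 gives $(P_n-P)A\chi^2(U_1)=o_p(n^{-1/2})$. Finally, $E(A\mid U_1)=m_1(U_1)-E\{m_2(U_2)\mid U_1\}$ is bounded, and $P|\chi^2-b_\ell^2|(U_1)=o_p(n^{-1/2})$ by Lemma 2(b) and (B.4). Thus $P_nA\Delta^2=B_3+o_p(n^{-1/2})$.

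*Step 3: Solving the equations.* The right sides of (B.8) and (B.11) are $o_p(1)$. Also $\Pi_\theta-\Pi_{\theta_0}=O(|\delta|)$, $\Pi_{\theta_0}A=A$ and $\Pi_{\theta_0}Q=Q$. Thus, for local $\theta$,
$$\Pi_\theta\Psi=P_nA\xi+B-Q\delta+o_p(r).\tag{B.12}$$
For the mean equation, $\xi=\varepsilon$ and $B=B_1$. For the variance equation, $\xi=\varepsilon^2-\sigma^2(U_2)$ and $B=B_2+B_3$, or $B=B_2$ in the oracle case. Part (i) follows from (B.12) and the central limit theorem. So does necessity in (ii).

For existence we use a fixed-point argument, as in Aitchison and Silvey (1958). Suppose $B=O(n^{-1/2})$. For $v\perp\theta_0$ with $|v|\le Ln^{-1/2}$, put $\theta(v)=(1-|v|^2)^{1/2}\theta_0+v$. Since (B.3) and (B.12) hold for every random sequence in this ball, they hold uniformly on it. With $Q^+$ the Moore–Penrose inverse, the map
$$v\mapsto v+Q^+\Pi_{\theta(v)}\Psi(\theta(v))=Q^+(P_nA\xi+B)+o_p(n^{-1/2})$$
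is continuous and sends the ball into itself, with probability arbitrarily near one for large $L$ and $n$. Brouwer's theorem gives a fixed point. There, $\Pi_{\theta(v)}\Psi$ is parallel to $\theta_0$ and orthogonal to $\theta(v)$, so it is zero. A zero whose distance from $\theta_0$ is within $1/n$ of the infimum is therefore root-$n$ consistent. Doing this first for $\alpha$ and then for $\beta$ proves (ii).

For (iii), Lemma 3 below shows that $\hat\alpha$ satisfies (L2). Since $\theta_0^T\delta=-|\delta|^2/2$, we have $|Q\delta|\ge c|\delta|$ for small $\delta$. Hence (B.12) gives the root-$n$ rate. By (B.10), the same argument then applies to $\hat\beta$. $\square$

### Appendix C: A preliminary rate

This appendix is needed only for part (iii) and Section 3.2.

**Lemma 3.** *Assume* (C1)–(C6), *with $\mathbf x$ bounded and $K(0)>0$. Let $Z$ be a response and $P_n|\eta|=o_p(n^{-1/4})$. Uniformly on any compact set of unit vectors on which $\theta\mapsto E(\mathbf x\mid\theta^T\mathbf x)$ is $L^1$-continuous,*
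$$\Psi(\theta;Z+\eta)=I(\theta)+o_p(n^{-1/4}+|\delta|).\tag{C.1}$$
*Under* (C7), *every solution in $\Theta$ of the equation with response $Z+\eta$ satisfies* (L2).

*Proof.* We use the covering argument of Devroye and Wagner (1980). Choose $c>0$ with $K\ge c$ on $[-c,c]$, and split a fixed interval containing all values of $t$ into $O(1/h)$ cells of length $ch$. For any probability $\mu$ on this interval, $\int K_h(v-u)\,d\mu(v)\ge c\mu(H)/h$ when $u$ lies in the cell $H$. Summing over cells shows that the reciprocal of this denominator has $\mu$-integral $O(1)$. Since a kernel window meets $O(1)$ cells, the associated smoother also has norm $O(1)$ on $L^1(\mu)$. The same holds for bandwidth $k$, and for smoothing arbitrary sample values. In particular $|\Psi(\theta;\eta)|\lesssim P_n|\eta|$, so we may drop $\eta$.

Define the bounded, nonrandom functions
$$\bar m(u)=\frac{P\mathbf xK_h(t-u)}{PK_h(t-u)+n^{-1/2}},\qquad \bar g(u)=\frac{Pg(U)K_k(t-u)}{PK_k(t-u)+n^{-1/2}}.$$
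By Lemma 1, uniformly in $\theta$ and $u$,
$$|\hat f(u)(S\mathbf x-\bar m)(u)|=|(P_n-P)\{\mathbf x-\bar m(u)\}K_h(t-u)+n^{-1/2}\bar m(u)|\lesssim n^{-1/2}/h.$$
So at sample points in a cell $H$,
$$|S\mathbf x-\bar m|\lesssim\min\{1,n^{-1/2}/P_n(t\in H)\}.$$
Likewise $|TZ-\bar g|\lesssim n^{-1/2}/P_n(t\in H)$ on the cells for $k$. Lemma 1 and $E(|Z|\mid\mathbf x)\le C$ also give $P_n|Z|1(t\in H)\lesssim P_n(t\in H)+n^{-1/2}$. Summing over cells,
$$P_n(1+|Z|)|S\mathbf x-\bar m|(t)+P_n|TZ-\bar g|(t)\lesssim n^{-1/2}(h^{-1}+k^{-1})=o(n^{-1/4}).$$
Hence $\Psi(\theta;Z)=P_nq_\theta+o_p(n^{-1/4})$, where $q_\theta=\{\mathbf x-\bar m(t)\}\{Z-\bar g(t)\}$.

The functions $q_\theta$ have envelope $C(1+|Z|)$ and Lipschitz constant $Cn(1+|Z|)$ in $\theta$. By (B.1), with $a=Cn$ and $\nu=p$, we may replace $P_nq_\theta$ by $Pq_\theta$ at a uniform cost $O_p\{(\log n/n)^{1/2}\}$. Conditioning gives
$$Pq_\theta-I(\theta)=P\{E(\mathbf x\mid t)-\bar m(t)\}\{g(U)-\bar g(t)\}.\tag{C.2}$$
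Deleting $n^{-1/2}$ from the denominators changes $\bar m(t)$ and $\bar g(t)$ by $O(n^{-1/2})$ in $L^1$, by the first paragraph. We delete it from now on.

The first factor in (C.2) is bounded and tends to zero in $L^1$, uniformly in $\theta$. To see this, take any sequence $\theta_n\to\theta_*$. Approximate $E(\mathbf x\mid\theta_*^T\mathbf x)$ within $\lambda$ in $L^1$ by $\phi(\theta_*^T\mathbf x)$, with $\phi$ Lipschitz. By continuity, $P|E(\mathbf x\mid t)-\phi(t)|\le\lambda+o(1)$ along $\theta_n$. The smoother is bounded on $L^1$ and changes $\phi$ by $O(h)$. The first factor thus has norm at most $C\lambda+o(1)$, and $\lambda$ is arbitrary.

For the second factor, let $(\tilde U,\tilde t)$ be an independent copy of $(U,t)$, and let $\tilde E$ average over it. Then
$$\bar g(t)-g(U)=\frac{\tilde E\{g(\tilde U)-g(U)\}K_k(\tilde t-t)}{\tilde EK_k(\tilde t-t)}.$$
Fix a small $c'>0$. If $|\delta|\ge c'k$, this ratio is $O(k+|\delta|)=O(|\delta|)$. Otherwise, replacing $\tilde t-t$ by $\tilde U-U$ changes the numerator by $O(|\delta|)$ and the denominator by $O(|\delta|/k)$. The result is $b_g(U)$, whose numerator is $O(k)$ and whose denominator is bounded below. In both cases,
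$$|\bar g(t)-g(U)|\le|b_g(U)|+C|\delta|.$$
So (C.2) is $O(k^2+n^{-1/2})+o(1)|\delta|$, which proves (C.1).

Under (C7), continuity at $\theta_0$ gives
$$I(\theta)=P\{\mathbf x-E(\mathbf x\mid t)\}\{g(U)-g(t)\}=-Q\delta+o(|\delta|).$$
With (C6) and separation, this yields $|I(\theta)|\ge c|\delta|$ on $\Theta$, for some $c>0$. Since $\Pi_\theta I(\theta)=I(\theta)$, (C.1) shows that any solution satisfies $c|\delta|\le o_p(n^{-1/4}+|\delta|)$. This is (L2). $\square$
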